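# The Speed of the Law of Supply and Demand under Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Skoulakis (NeurIPS 2025) explained the *law of supply and demand* as the limit of no-swap regret learning by sellers who post prices. We determine how long this process can take. For every market we give an explicit integral of the supply and demand curves that governs how much regret is needed to hold prices above a given level. For smooth curves this yields an exact rate. Sellers with the standard $\sqrt T$ swap regret need, in the worst case,
$$(1/\delta)^{(\rho+o(1))\ln(1/\delta)}$$
rounds to come within $\delta$ of the market clearing price, where $\rho\in(0,1)$ is the pass-through rate of the market. Thus the standard regret guarantees imply polynomial-time convergence in no smooth market. The delay affects only prices that are too high, and it is specific to posted prices. If buyers and sellers both learn in a double auction, transaction prices approach the market clearing prices in polynomial time in every market.

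## 1 Introduction

The *law of supply and demand* predicts that a competitive market trades at a price where the quantity offered equals the quantity demanded. It does not say how self-interested traders find that price. Skoulakis [22] proposed an answer based on online learning. Sellers repeatedly post prices, and the correlated equilibria of the resulting game clear the market. Sellers with no swap regret therefore reach the market clearing price in the limit.

The force of this explanation depends on the time it requires. The dual certificate of [22] has multipliers of size $(nk)^{\Theta(nk)}$, where $n$ is the number of sellers and $k$ the number of prices. For first-price auctions, which correspond to markets with a single buyer, polynomial bounds have since been found [14, 1, 8]. One might hope for the same in competitive markets.

**Question 1.** *How fast does regret minimization force a market to clear, and which features of the market determine the speed?*

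**Our Contribution and Techniques** We attach to each price $p$ a *critical margin* $h(p)$, defined by one equation in the supply and demand curves, and we set $\Lambda(x)=\int_x dp/h(p)$. Roughly, per-round regret $e^{-\Lambda(x)}$ is necessary and sufficient to keep prices above $x$ (Theorems 1 and 2). Evaluating the integral gives our main result.

**Informal Theorem** *Let supply and demand be smooth, with slopes $\mathcal S'>0$ and $\mathcal D'<0$ at the market clearing price, and let $\rho=\mathcal S'/(\mathcal S'+|\mathcal D'|)$. The worst-case time for sellers with $\sqrt T$ swap regret to bring prices within $\delta$ of that price is $\exp\big((\rho+o(1))\ln^2(1/\delta)\big)$.*

The constant $\rho$ is the share of a small tax that buyers bear. The lower bound holds for every pair of smooth curves, including linear ones, and adding traders does not weaken it. Prices below the clearing level, in contrast, disappear at a rate linear in the regret.

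The idea is as follows. At distance $z$ above the clearing price, about $(\mathcal S'+|\mathcal D'|)z$ sellers must go unsold. A seller with profit margin $u$ accepts a risk $h/u$ of going unsold before it prefers to cut its price by $h$. The sum of these risks over all sellers is harmonic, and is about $\mathcal S'h\ln(1/h)$. Equating the two quantities gives $1/h\approx\rho\ln(1/z)/z$, whose integral is $\frac\rho2\ln^2(1/\delta)$. Our upper bound turns this calculation into a dual solution. Our lower bound turns it into an explicit approximate correlated equilibrium.

We also let buyers learn. When both sides submit quotes to a double auction, transaction prices approach the market clearing prices at a polynomial rate in every finite market (Theorem 4).

**Take-Away Message** *Under posted prices, no-swap regret learning removes a shortage quickly, but can sustain a surplus for quasi-polynomial time. Trading at a single price removes this delay.*

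### 1.1 Related Work

Exact correlated equilibria of first-price auctions were characterized in [11, 12]. Ipsen and Skoulakis [14] gave the first polynomial bound for approximate ones. Agrawal [1] and Chemla [8] showed that the worst revenue loss is of order $\sqrt\epsilon$, and [1] asks how it depends on the full profile of values. These rates concern the sale of one unit.

Our upper bound extends the threshold deviations and Grönwall argument of [1]. Such deviations were used earlier by Bergemann, Brooks and Morris [5, 6], whose extremal equilibria make firms indifferent to all price cuts; see also [4]. Our lower bound follows the same principle. What is new is the function $h$, which makes the two bounds meet for many units and arbitrary costs, and the superpolynomial rate that results. We convert equilibria into algorithms by the follow-then-switch device used in [17].

Learning in Bertrand and market-making games is studied in [10, 16, 18, 19]. Wu et al. [23] prove exponential lower bounds for learning in specially designed dominance-solvable games. Hart and Mas-Colell [13] relate regret matching to Walrasian equilibrium in other trading games.

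For double auctions, [21, 9] analyze Bayes–Nash equilibria of large markets, and [2, 3] analyze particular dynamics. Theorem 4 covers all no-swap regret algorithms and all market sizes. Experiments find that posted-price markets converge more slowly than double auctions, with prices favoring the posting side [20, 15]. Those experiments use continuous trading, so the agreement with our results is qualitative.

## 2 Preliminaries and Results

There are $n$ sellers, each with one unit, and $n$ buyers, each wanting one unit. Prices lie in $\Pi=\{0,\tau,2\tau,\dots,1\}$, where $\tau=1/k$. The costs $s_1\le\dots\le s_n$ and valuations $b_1\ge\dots\ge b_n$ lie in $\Pi$, and ties are allowed. For real $p$, let $\mathcal S(p)=|\{i:s_i\le p\}|$ and $\mathcal D(p)=|\{j:b_j\ge p\}|$. We write $y_+=\max(y,0)$.

**Definition 1.** *Let $p^-$ and $p^+$ be the $n$-th and $(n+1)$-th smallest of the $2n$ costs and valuations. The market clearing prices are the interval $[p^-,p^+]$.*

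Counting shows that $\mathcal S(p)\le\mathcal D(p)$ for $p<p^+$, and that $\mathcal S(p)\ge \mathcal D(p)$ for $p>p^-$. Moreover, $|\{i:s_i<p\}|>\mathcal D(p)$ exactly when $p>p^+$.

### 2.1 Pricing Games and Double Auctions

**Definition 2** (Pricing game [22])**.** *Each seller $i$ posts a price $p_i\in\Pi$ with $p_i\ge s_i$. Buyers arrive in the order $1,\dots,n$. Each buys from the cheapest remaining seller if that price is at most its valuation. Ties follow a fixed order of the sellers. The utility $U_i$ is $p_i-s_i$ if seller $i$ sells, and $0$ otherwise.*

Rank the sellers by increasing price, using the tie-breaking order. The seller of rank $r$ sells exactly when its price is at most $b_r$. Equivalently,
$$\text{seller } i \text{ sells}\iff \operatorname{rank}(i)\le \mathcal D(p_i). \tag{1}$$
We denote by $P$ the highest transaction price, with $P=0$ if nobody trades.

**Definition 3** (Double auction)**.** *Each seller quotes a price in $\Pi$ that is at least its cost, and each buyer quotes one that is at most its valuation. Sort the $2n$ traders by increasing quote, breaking ties by a fixed order. Call the first $n$ traders low and the others high. Let $L$ and $H$ be the $n$-th and $(n+1)$-th quotes. The low sellers sell to the high buyers, who are equally many, at the price $\pi=(L+H)/2$. Their utilities are $\pi-s_i$ and $b_j-\pi$. All other traders get $0$.*

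### 2.2 No-Swap Regret Minimization and Approximate Correlated Equilibrium

When a game is repeated, the *swap regret* of player $i$ after $T$ rounds is
$$\max_\sigma\sum_{t=1}^T\big[U_i(\sigma(p_i^t),p^t_{-i})-U_i(p^t)\big],$$
where $\sigma$ ranges over maps from the player's action set to itself. The algorithm of Blum and Mansour [7] has expected swap regret $O(\sqrt{kT\log k})$ against arbitrary opponents.

**Definition 4.** *A distribution over action profiles is an $\epsilon$-correlated equilibrium ($\epsilon$-CE) if $\mathbb E[U_i(\sigma(p_i),p_{-i})-U_i(p)]\le\epsilon$ for every player $i$ and every map $\sigma$.*

If all expected swap regrets are at most $R$, the profile played in a uniformly random round is an $(R/T)$-CE.

### 2.3 Our Results and Paper Organization

**Definition 5.** *For $p^+<p\le b_1$, the critical margin $h(p)$ is the unique $h>0$ such that*
$$\sum_{i:\,s_i<p}\Big(1-\frac{h}{p-s_i}\Big)_+=\mathcal D(p). \tag{2}$$
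*For $p^+<x\le b_1$, the resistance of the market at $x$ is $\Lambda(x)=\int_x^{b_1}dp/h(p)$.*

The left side of (2) exceeds $\mathcal D(p)\ge1$ at $h=0$. It decreases continuously and strictly until it reaches $0$, so $h(p)$ is well defined. The left side is nondecreasing in $p$ and the right side is nonincreasing, so $h$ is nondecreasing.

**Theorem 1.** *Consider any pricing game and any $x\in\Pi$ with $p^+<x\le b_1$.*

1. *If $h(x)>2\tau$, then every $\epsilon$-CE satisfies*
$$\mathbb E(P-x)_+\le\epsilon\prod_{p\in\Pi,\ x<p\le b_1}\Big(1+\frac{\tau}{h(p)-2\tau}\Big).$$
2. *Let $v_0<\dots<v_\ell=b_1$ be the distinct valuations that are at least $x$, and let*
$$\epsilon=\prod_{a=0}^{\ell-1}\Big(1+\frac{v_{a+1}-v_a}{h(v_a)}\Big)^{-1}.$$
*There is an $\epsilon$-CE in which trade always occurs and all trades are at prices at least $x$.*

When the tick and the gaps between valuations are small compared with $h$, the logarithms of both bounds are Riemann sums for $\Lambda(x)$. With continuous prices, no condition on the gaps is needed.

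**Theorem 2.** *Replace $\Pi$ by $[0,1]$, and consider any market and any $p^+<x\le b_1$. Every $\epsilon$-CE satisfies $\mathbb E(P-x)_+\le\epsilon\, e^{\Lambda(x)}$. Conversely, there is an $e^{-\Lambda(x)}$-CE in which trade always occurs and all trades are at prices at least $x$.*

Hence, for every $0<d<x-p^+$, the least regret that sustains trade at prices at least $x$ lies between $d\,e^{-\Lambda(x-d)}$ and $e^{-\Lambda(x)}$. Replicating the market leaves $\Lambda$ unchanged.

**Example 1.** Let $k$ be even and $n=k^2$. All costs are $0$. There is one buyer at each of $0,\tau,\dots,1-\tau$, and the other buyers have valuation $1$. Then $p^+=0$ and $h(p)=\tau p^2$ on the grid. By Theorem 1, a $2^{-k/2}$-CE keeps all trades at prices at least $1/2$. So exponential dependence on $k$ is unavoidable in general.

We next consider the curves of the textbook model.

**Definition 6.** *Let $f,g:[0,1]\to[1/K,K]$ be continuous probability densities. Let $F(p)=\int_0^pf$ and $G(p)=\int_p^1g$. Let $p^\star$ solve $F(p^\star)=G(p^\star)$, and set*
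$$\rho=\frac{f(p^\star)}{f(p^\star)+g(p^\star)}.$$
*A market is $\xi$-close to $(F,G)$ if $\tau\le\xi$ and, for all $p\in[0,1]$, both $|\mathcal S(p)/n-F(p)|\le\xi$ and $|\mathcal D(p)/n-G(p)|\le\xi$.*

Rounding quantiles to the grid gives such markets with $n,k=O(1/\xi)$. Since $(F-G)'\ge2/K$, we have $\mathcal S<\mathcal D$ below $p^\star-K\xi$ and $\mathcal S>\mathcal D$ above $p^\star+K\xi$. Thus all market clearing prices are within $K\xi$ of $p^\star$.

**Theorem 3.** *For all $f,g$ and $\theta>0$ there is $\delta_0>0$ such that the following holds for every $\delta<\delta_0$ and every market that is $\delta^3$-close to $(F,G)$.*

1. *If $\epsilon\le\exp\big(-(\frac\rho2+\theta)\ln^2\frac1\delta\big)$, every $\epsilon$-CE satisfies $\mathbb E(P-p^\star)_+\le\delta$.*
2. *If $\epsilon\ge\exp\big(-(\frac\rho2-\theta)\ln^2\frac1\delta\big)$, there is an $\epsilon$-CE in which trade always occurs and all trades are at prices at least $p^\star+\delta$.*
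3. *For every $\epsilon$, every $\epsilon$-CE satisfies $\mathbb E(p^\star-p_i)_+\le\epsilon+(K+1)\delta^3$ for all sellers $i$.*

**Corollary 1.** *Fix $\alpha\in[0,1/2]$ and consider $\delta^3$-close markets with $n,k\le\mathrm{poly}(1/\delta)$.*

1. *If every seller has swap regret at most $\mathrm{poly}(n,k)\,T^\alpha$, the time average of $(P^t-p^\star)_+$ is at most $\delta$ once $T\ge\exp\big(\frac{\rho+o(1)}{2(1-\alpha)}\ln^2\frac1\delta\big)$.*
2. *There are algorithms with expected swap regret $O(nk^2+\sqrt{kT\log k})$ against arbitrary opponents that behave as follows when used together. In every round $t\le\exp\big(\frac{\rho-o(1)}{2(1-\alpha)}\ln^2\frac1\delta\big)$, trade occurs, all trades are at prices at least $p^\star+\delta$, and all swap regrets are at most $O(nk^2)+t^\alpha$.*

The case $\alpha=1/2$ is the Informal Theorem. The case $\alpha=0$ shows that a polynomial regret bound independent of $T$ only halves the exponent.

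**Theorem 4.** *In any market, every $\epsilon$-CE of the double auction satisfies*
$$\mathbb E\big[\mathbf 1\{\text{trade occurs}\}\cdot\operatorname{dist}(\pi,[p^-,p^+])\big]\le12n\sqrt\epsilon+4\tau .$$
*If $\mathrm{Loss}$ denotes the optimal gains from trade minus the realized gains, then also*
$$\tfrac1n\,\mathbb E\big[\mathbf 1\{\text{trade occurs}\}\cdot\mathrm{Loss}\big]\le(p^+-p^-)+\tfrac2n+16n\sqrt\epsilon+4\tau .$$

The indicator is necessary, because it is a Nash equilibrium for all sellers to quote $1$ and all buyers to quote $0$. With swap regret $O(\sqrt{kT\log k})$, the price error is at most $\delta+4\tau$ after $O(n^4k\log k/\delta^4)$ rounds. In the markets of Corollary 1 this is polynomial in $1/\delta$.

Section 3 proves Theorem 1. Section 4 proves Theorem 3 and Corollary 1. Section 5 proves Theorem 4. The proof of Theorem 2 is in Appendix A.

## 3 Proof of Theorem 1

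We start with three consequences of (1).

**Lemma 1.** *In every pricing profile:*

1. *If $P\ge p>0$, at most $\mathcal D(p)$ sellers sell.*
2. *Every seller whose price is below $P$ sells.*
3. *If $s_i\le q<\min(P,p_i)$, then seller $i$ sells after a unilateral cut to $q$.*

*Proof.* The sellers who sell have ranks $1,\dots,Q$ for some $Q$. The claims are vacuous if $Q=0$. Otherwise rank $Q$ has price $P$, and $Q\le\mathcal D(P)$. This gives the first two claims. For the third, at most $Q-1$ other sellers post $q$ or less. So the new rank of $i$ is at most $Q\le\mathcal D(q)$. $\square$

### 3.1 The Dual-Fitting Argument

Fix an $\epsilon$-CE and define $\Phi(q)=\epsilon+\mathbb E(P-q)_+$. We combine the constraints for the deviations $p_i\mapsto\min(p_i,q)$. A seller receives the multiplier $1/(q-s_i)$ if its margin is at least the critical margin, and $0$ otherwise.

**Lemma 2.** *Let $p^+<p\le b_1$ and $q=p-d$ be prices, with $0<d<h(p)$. Then*
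$$(h(p)-d)\Pr[P\ge p]\le\Phi(q).$$

*Proof.* Write $h=h(p)$, $u_i=p-s_i$ and $I=\{i:u_i\ge h\}$. The set $I$ is nonempty because $\mathcal D(p)\ge1$. Equation (2) reads
$$|I|-\mathcal D(p)=\sum_{i\in I}\frac h{u_i}>0. \tag{3}$$
For $i\in I$ we have $q-s_i=u_i-d\ge u_i(h-d)/h>0$, so the deviation $\min(p_i,q)$ is allowed.

Apply Lemma 1. If $i$ was selling, it still sells and loses at most $(P-q)_+$. If $i$ was not selling, it loses nothing. If in addition $P\ge p$, then $p_i\ge P>q$, and the deviation gains $q-s_i$. The expected gain is at most $\epsilon$, so
$$\Pr[P\ge p,\ i\text{ does not sell}]\le\frac{\Phi(q)}{q-s_i}\le\frac{\Phi(q)}{h-d}\cdot\frac h{u_i}.$$
When $P\ge p$, at least $|I|-\mathcal D(p)$ members of $I$ do not sell. Sum over $i\in I$ and divide by (3). $\square$

*Proof of Theorem 1, part 1.* On the grid, $\Phi(p-\tau)=\Phi(p)+\tau\Pr[P\ge p]$. Lemma 2 with $d=\tau$ therefore gives $(h(p)-2\tau)\Pr[P\ge p]\le\Phi(p)$. Hence
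$$\Phi(p-\tau)\le\Phi(p)\Big(1+\frac\tau{h(p)-2\tau}\Big).$$
Since $P\le b_1$, we have $\Phi(b_1)=\epsilon$. Multiply these inequalities over $x<p\le b_1$. $\square$

### 3.2 The Matching Equilibrium

For $a<\ell$, set
$$\Delta_a=v_{a+1}-v_a,\qquad \lambda_a=\frac{\Delta_a}{\Delta_a+h(v_a)},\qquad w_{ia}=\Big(1-\frac{h(v_a)}{v_a-s_i}\Big)_+,\qquad\eta_{ia}=\lambda_aw_{ia},$$
where $w_{ia}=0$ if $s_i\ge v_a$. The value of $\epsilon$ in the theorem equals $\prod_{a<\ell}(1-\lambda_a)$.

By (2), $\sum_iw_{ia}=\mathcal D(v_a)$. So there is a random set $W_a$ of *exactly* $\mathcal D(v_a)$ sellers with $\Pr[i\in W_a]=w_{ia}$. To obtain it, lay half-open intervals of lengths $w_{ia}$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$.

**Definition 7.** *A mediator scans the levels $a=0,\dots,\ell-1$, using fresh randomness at each level. The market is initially closed.*

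- *If the market is closed, it opens with probability $\lambda_a$. In that case $J=a$, and the sellers in $W_a$ are assigned the price $v_a$.*
- *If the market opened at an earlier level, each unassigned seller $i$ is assigned $v_a$ independently with probability $\eta_{ia}$.*

*At level $\ell$, each unassigned seller $i$ is assigned $\max(v_\ell,s_i)$. If the market never opened, $J=\ell$.*

All assigned prices are feasible, and a seller's price determines the level $t_i\ge J$ at which it was assigned. If $J<\ell$, then by (1) exactly the sellers of $W_J$ sell, at the price $v_J$. If $J=\ell$, trade occurs at $b_1$. It remains to bound the regret.

Fix a seller $i$ and a level $a$. For $c\le a$, let $\varphi(c)=\Pr[J\ge c,\ t_i=a]$.

**Lemma 3.** *If $c<a$ and $v_c\ge s_i$, then $(v_c-s_i)\varphi(c)\le(v_{c+1}-s_i)\varphi(c+1)$.*

*Proof.* An unassigned seller $i$ is assigned at level $e$ with probability $\eta_{ie}$, whether or not the market is already open. On the event $J\ge c$, nobody is assigned before level $c$. With $\eta_{i\ell}=1$, we obtain
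$$\varphi(c)=\prod_{e<c}(1-\lambda_e)\cdot\prod_{c\le e<a}(1-\eta_{ie})\cdot\eta_{ia}. \tag{4}$$
Passing from $c$ to $c+1$ replaces the factor $1-\eta_{ic}$ by $1-\lambda_c$. Let $u=v_c-s_i$. Since $uw_{ic}\ge u-h(v_c)$ and $\lambda_ch(v_c)=\Delta_c(1-\lambda_c)$,
$$u(1-\eta_{ic})\le u(1-\lambda_c)+\lambda_ch(v_c)=(u+\Delta_c)(1-\lambda_c).\qquad\square$$

*Proof of Theorem 1, part 2.* We bound the expected utility that seller $i$ collects on the event $t_i=a$ by posting a price $q\ge s_i$.

*Case $q\le v_a$.* Let $c$ be the least index with $v_c\ge q$. If $J<c$, then $\mathcal D(v_J)$ other sellers post $v_J<q$, and $i$ does not sell. So the utility is at most $(v_c-s_i)\varphi(c)$. By Lemma 3, this is at most $(v_a-s_i)\varphi(a)$.

*Case $q>v_a$.* Seller $i$ does not sell, for one of three reasons.

- If $a=\ell$, no buyer accepts $q$.
- If $J<a$, then $\mathcal D(v_J)\ge\mathcal D(q)$ other sellers are cheaper.
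- If $J=a<\ell$, the rank of $i$ is at least $\mathcal D(v_a)$. This exceeds $\mathcal D(q)$, because $v_a$ is a valuation.

For $a<\ell$, obeying the mediator yields exactly $(v_a-s_i)\varphi(a)$, so no deviation gains anything. For $a=\ell$, any deviation yields at most $\varphi(\ell)$, which equals $\epsilon$ by (4). Every map $\sigma$ therefore gains at most $\epsilon$ in total. $\square$

**Remark 1.** Suppose that with probability $\epsilon$ there is a boom in which all $n$ buyers have valuation $b_1$, and that only the mediator observes it. Identify the boom with the event $J=\ell$. Obeying at level $\ell$ now yields $(v_\ell-s_i)_+\varphi(\ell)$, so the regret is zero. Private price recommendations can thus sustain the same markups in *exact* equilibrium, using only knowledge of a very rare event.

## 4 Proof of Theorem 3

All asymptotic estimates in this section are uniform over the markets under consideration.

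**Lemma 4.** *For every $\beta\in(0,1)$ there is $z_0>0$ such that, in every $\xi$-close market and for all $\sqrt\xi\le z\le z_0$,*
$$(1-\beta)\frac{z}{\rho\ln(1/z)}\le h(p^\star+z)\le(1+\beta)\frac z{\rho\ln(1/z)}.$$

*Proof.* Let $p=p^\star+z$. Since $\xi\le z^2$, we have $p^+<p\le b_1$ for small $z$. Fix $\gamma\in\{1-\beta,1+\beta\}$. We test the value $y=\gamma z/(\rho\ln(1/z))$ in (2).

Let $\psi(s)=(1-y/(p-s))_+$ for $s<p$, and $\psi(s)=0$ otherwise. This function is continuous and nonincreasing, with values in $[0,1]$. Integration by parts gives $|\frac1n\sum_i\psi(s_i)-\int\psi f|\le\xi$. Hence, up to an error of $2\xi\le 2z^2$,
$$\frac1n\Big(\sum_i\psi(s_i)-\mathcal D(p)\Big)=F(p)-G(p)-\int_0^p\min\Big(1,\frac yu\Big)f(p-u)\,du. \tag{5}$$

Write $m=f(p^\star)+g(p^\star)$. As $z\to0$, we have $F(p)-G(p)=(m+o(1))z$.

To estimate the integral, fix a small $u_0>0$. The part outside $[y,u_0]$ is at most $Ky(1+\ln(1/u_0))$. The part inside is $y\ln(u_0/y)$ times an average of $f$ over $[p-u_0,p]$. Let $z\to0$ and then $u_0\to0$. By continuity of $f$, the integral is
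$$(f(p^\star)+o(1))\,y\ln(1/y)=(\gamma m+o(1))z.$$

So (5) equals $((1-\gamma)m+o(1))z$. For small $z$, this is positive when $\gamma=1-\beta$ and negative when $\gamma=1+\beta$. The root of (2) lies between the two test values. $\square$

*Proof of Theorem 3.* Let $\xi=\delta^3$ and $x\in[p^\star+\delta/3,\ p^\star+2\delta]$. Lemma 4 applies from $x$ up to $p^\star+z_0$. Above that point, monotonicity bounds $h$ below by a positive constant. Integrate $\rho\ln(1/z)/z$, let $\delta\to0$, and then let $\beta\to0$. This gives
$$\Lambda(x)=\Big(\frac\rho2+o(1)\Big)\ln^2\frac1\delta,\qquad \xi=o(h(x)). \tag{6}$$

*Part 1.* Choose $x\in\Pi\cap[p^\star+\delta/3,\ p^\star+\delta/2]$. Since $h$ is nondecreasing, the logarithm of the product in Theorem 1(1) is at most
$$\sum_{x<p\le b_1}\frac\tau{h(p)-2\tau}\le(1+o(1))\Lambda(x).$$
By (6), $\mathbb E(P-x)_+\le\exp(-(\theta-o(1))\ln^2\frac1\delta)\le\delta/2$. Adding $x-p^\star\le\delta/2$ proves the claim.

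*Part 2.* Apply Theorem 1(2) to the smallest $x\in\Pi$ with $x\ge p^\star+\delta$. On an open interval that contains no valuation, $\mathcal D$ is constant, so $G$ varies by at most $2\xi$. Such an interval has length at most $2K\xi$. Thus $v_0\le p^\star+2\delta$, and $\Delta_a=o(h(v_a))$ uniformly in $a$. Monotonicity of $h$ gives
$$\sum_{a<\ell}\ln\Big(1+\frac{\Delta_a}{h(v_a)}\Big)\ge(1-o(1))\Lambda(v_0).$$
By (6), the equilibrium has regret at most $\exp(-(\frac\rho2-o(1))\ln^2\frac1\delta)\le\epsilon$.

*Part 3.* Let $q$ be the largest grid price below $p^\star-K\xi$, so that $\mathcal S(q)\le\mathcal D(q)$. A seller who raises its price to $q$ has rank at most $\mathcal S(q)$, and therefore sells. The deviation $\max(p_i,q)$ thus gains at least $(q-p_i)_+$. Hence $\mathbb E(q-p_i)_+\le\epsilon$. Finally, $p^\star-q\le(K+1)\xi$. $\square$

*Proof of Corollary 1.* For part 1, apply Theorem 3(1) with $\epsilon=\mathrm{poly}(n,k)\,T^{\alpha-1}$. The polynomial factor is $\exp(O(\ln\frac1\delta))$ and is absorbed in the $o(1)$ term.

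For part 2, take the equilibrium of Theorem 3(2), with $\epsilon=\exp(-(\frac\rho2-o(1))\ln^2\frac1\delta)$. The gain of every map $\sigma$ is determined by the expectations of the functions
$$\mathbf 1\{p_i=q\}\big(U_i(q',p_{-i})-U_i(p)\big),$$
of which there are at most $n(k+1)^2$. By Carathéodory's theorem, some distribution $\mu$ on $N\le n(k+1)^2+1$ profiles of the support has the same expectations.

We schedule these profiles deterministically. Let $c_j(t)$ count the uses of profile $j$ up to round $t$. In round $t$, use a profile that maximizes $t\mu_j-c_j(t-1)$. These numbers sum to $1$, so the maximum is positive. By induction, $c_j(t)\le t\mu_j+1$ for all $j$ and $t$. Since $\sum_j(c_j(t)-t\mu_j)=0$, it follows that $\sum_j|c_j(t)-t\mu_j|\le2N$. Along the schedule, every swap regret is therefore at most $\epsilon t+2N$.

Each seller follows its coordinate of the schedule while its own swap regret is at most $2N+t^\alpha$. If this ever fails, it switches permanently to the algorithm of [7]. Swap regret is subadditive over time intervals, which gives the guarantee against arbitrary opponents. When all sellers use this rule, nobody switches while $\epsilon t\le t^\alpha$, that is, for $t\le\epsilon^{-1/(1-\alpha)}$. $\square$

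## 5 Proof of Theorem 4

In Lemma 2, every successful seller may pay for a price cut. In the double auction only the $n$-th trader pays, and no recursion is needed.

The game is symmetric under reflecting prices by $p\mapsto1-p$, exchanging buyers with sellers and reversing the tie-breaking order. Each statement about sellers therefore has a mirror image for buyers.

**Lemma 5.** *Suppose a seller unilaterally lowers its quote to a feasible $q<L$.*

1. *If it was low and not the $n$-th trader, its utility is unchanged.*
2. *If it was the $n$-th trader, it loses at most $(L-q)/2$.*
3. *If it was high, it now sells at a price of at least $(q+L)/2$.*

*Proof.* In the first case the $n$-th and $(n+1)$-th traders do not change. In the second case the seller stays low, $H$ is unchanged, and the new $n$-th quote is at least $q$. In the third case the seller becomes low and the old $n$-th trader moves to position $n+1$. The new $(n+1)$-th quote is $L$, and the new $n$-th quote is at least $q$. $\square$

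**Lemma 6.** *In an $\epsilon$-CE, every grid price $q>p^+$ satisfies $(q-p^+)\Pr[L>q]\le n\epsilon$. Every grid price $q<p^-$ satisfies $(p^--q)\Pr[H<q]\le n\epsilon$.*

*Proof.* We prove the first claim, and the second is its mirror image. For each seller with $s_i\le p^+$, consider the deviation that caps its quote at $q$. We sum the gains of these unilateral deviations.

If $L\le q$, only high sellers are affected, and they cannot lose.

Suppose $L>q$. At least $n+1$ traders have a cost or valuation of at most $p^+$, so one of them is high. It is not a buyer, because such a buyer quotes at most $p^+<L$. By Lemma 5, the sum of the gains is at least
$$\Big(\frac{q+L}2-p^+\Big)-\frac{L-q}2=q-p^+.$$
The expected sum is at most $n\epsilon$. $\square$

*Proof of Theorem 4.* We may assume $\epsilon\le1$. Let $A$ be the event that trade occurs. Let $d$ be the multiple of $\tau$ in $(n\sqrt\epsilon,\ n\sqrt\epsilon+\tau]$, and let $q=p^--d-\tau$. We claim that
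$$\mathbb E[\mathbf 1_A(q-L)_+]\le5n\sqrt\epsilon. \tag{7}$$
This is trivial if $q\le0$. Otherwise Lemma 6 gives $\Pr[H\le q]=\Pr[H<p^--d]\le n\epsilon/d\le\sqrt\epsilon$.

For each seller, consider the deviation that raises every quote below $q$ to $q$. Suppose $H>q$. Then high sellers are unaffected. A low seller stays low, and its deviation changes $L$ to $\max(L,q)$, so it gains $(q-L)_+/2$. On $A$ there is at least one low seller. If instead $H\le q$, each seller loses at most $1$. Summing over sellers,
$$\tfrac12\,\mathbb E[\mathbf 1_A\mathbf 1\{H>q\}(q-L)_+]\le n\epsilon+n\Pr[H\le q].$$
The left side of (7) is therefore at most $2n\epsilon+(2n+1)\sqrt\epsilon\le5n\sqrt\epsilon$.

From (7) and its mirror image,
$$\mathbb E\big[\mathbf 1_A\big((p^--L)_++(H-p^+)_+\big)\big]\le12n\sqrt\epsilon+4\tau. \tag{8}$$
Since $L\le\pi\le H$, this proves the first statement.

For the second statement, consider the deviations to truthful quotes. By Lemma 5, each high seller gains at least $(L-s_i)_+/2$, and the low sellers lose at most $1/2$ in total. Together with the mirror image, this gives
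$$\mathbb E\sum_{\text{high sellers}}(L-s_i)_+\le1+2n\epsilon,\qquad\mathbb E\sum_{\text{low buyers}}(b_j-H)_+\le1+2n\epsilon. \tag{9}$$
The optimal gains from trade are at most $\sum_i(\pi-s_i)_++\sum_j(b_j-\pi)_+$. The realized gains equal the part of this sum that comes from agents who trade. Hence $\mathrm{Loss}$ is at most the two sums in (9) plus $n(H-L)$. Finally,
$$H-L\le(p^+-p^-)+(p^--L)_++(H-p^+)_+,$$
and the bound follows from (8) and (9). $\square$

## 6 Conclusion

The worst-case speed of the law of supply and demand under no-swap regret learning can be read off the supply and demand curves through the resistance $\Lambda$. In smooth markets, removing a surplus takes quasi-polynomial time, and the constant in the exponent is the pass-through rate. In the double auction, transaction prices converge in polynomial time even when both sides are strategic.

**Limitations** Our lower bounds are worst-case over no-swap regret algorithms. They determine what regret guarantees imply, and do not show that a particular standard algorithm is slow. On a finite grid, the two parts of Theorem 1 match only when the tick and the gaps between valuations are small compared with $h$. The upper bounds concern time averages. Theorem 4 does not bound the number of rounds without trade.

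## References

[1] S. Agrawal. Square-root revenue loss of approximate correlated equilibria in first-price auctions. arXiv:2612.32572, 2026.

[2] S. Assadi, S. Khanna, Y. Li, R. Vohra. Fast convergence in the double oral auction. WINE, 2015.

[3] S. Basu, A. Sankararaman. Double auctions with two-sided bandit feedback. NeurIPS, 2023.

[4] M. Baye, J. Morgan. Price dispersion in the lab and on the internet: theory and evidence. *RAND Journal of Economics*, 2004.

[5] D. Bergemann, B. Brooks, S. Morris. First-price auctions with general information structures: implications for bidding and revenue. *Econometrica*, 2017.

[6] D. Bergemann, B. Brooks, S. Morris. Search, information, and prices. *Journal of Political Economy*, 2021.

[7] A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.

[8] M. Chemla. A square-root revenue shortfall in first-price auctions. arXiv:2612.11418, 2026.

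[9] M. Cripps, J. Swinkels. Efficiency of large double auctions. *Econometrica*, 2006.

[10] X. Deng, X. Hu, T. Lin, W. Zheng. Nash convergence of mean-based learning algorithms in first price auctions. WWW, 2022.

[11] P. Dütting, T. Kesselheim, É. Tardos. Mechanism with unique learnable equilibria. EC, 2014.

[12] M. Feldman, B. Lucier, N. Nisan. Correlated and coarse equilibria of single-item auctions. WINE, 2016.

[13] S. Hart, A. Mas-Colell. Markets, correlation, and regret-matching. *Games and Economic Behavior*, 2015.

[14] A. B. Ipsen, S. Skoulakis. Revenue guarantees of no-swap-regret dynamics in first price auctions. ICML, 2026.

[15] J. Ketcham, V. Smith, A. Williams. A comparison of posted-offer and double-auction pricing institutions. *Review of Economic Studies*, 1984.

[16] A. Maiti, J. Liu, K. Jamieson, L. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.

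[17] B. Monnot, G. Piliouras. Limits and limitations of no-regret learning in games. *Knowledge Engineering Review*, 2017.

[18] N. Nisan, E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

[19] M. Onger, L. Foscari. Equilibria and learning in competitive market making. arXiv:2610.30891, 2026.

[20] C. Plott, V. Smith. An experimental examination of two exchange institutions. *Review of Economic Studies*, 1978.

[21] A. Rustichini, M. Satterthwaite, S. Williams. Convergence to efficiency in a simple market with incomplete information. *Econometrica*, 1994.

[22] S. Skoulakis. Explaining the law of supply and demand via online learning. NeurIPS, 2025.

[23] J. Wu, H. Xu, F. Yao. Multi-agent learning for iterative dominance elimination: formal barriers and new algorithms. COLT, 2022.

## A Proof of Theorem 2

With continuous prices, deviations are measurable maps. Equation (1) and Lemmas 1 and 2 hold unchanged.

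**Upper bound.** Letting $d\to0$ in Lemma 2 gives $h(p)\Pr[P\ge p]\le\Phi(p)$. The function $\Phi$ is Lipschitz, and $-\Phi'(p)=\Pr[P\ge p]$ almost everywhere. So $\Phi e^{-\Lambda}$ is nondecreasing on $[x,b_1]$. Since $\Phi(b_1)=\epsilon$, we get $\Phi(x)\le\epsilon e^{\Lambda(x)}$.

**Construction.** For $y\in[x,b_1)$, set
$$\lambda(y)=\frac1{h(y)},\qquad w_i(y)=\Big(1-\frac{h(y)}{y-s_i}\Big)_+,\qquad\eta_i=\lambda w_i,$$
with $w_i(y)=0$ for $y\le s_i$. Then
$$\sum_j\eta_j(y)=\mathcal D(y)\lambda(y),\qquad\lambda(y)-\eta_i(y)=\min\Big(\lambda(y),\frac1{y-s_i}\Big)\quad\text{for }y>s_i. \tag{10}$$
Draw $X\in[x,b_1]$ with $\Pr[X\ge q]=Z(q):=\exp(-\int_x^q\lambda)$. If $X=b_1$, every seller posts $\max(b_1,s_i)$.

Otherwise draw a set $W$ of exactly $\mathcal D(X)$ sellers with marginals $w_i(X)$, as in Section 3.2. Its members post $X$. Every other seller $i$ independently posts the first point of a Poisson process of intensity $\eta_i$ on $(X,b_1)$, or $\max(b_1,s_i)$ if there is no such point. Trade always occurs, and all trades are at the price $X\ge x$.

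**Price cuts.** Fix $i$ and let $E(q,p)=\exp(-\int_q^p\eta_i)$. For $x\le q\le p\le b_1$,
$$Z(p)+\int_q^pZ(y)\big(\lambda(y)-\eta_i(y)\big)E(y,p)\,dy=Z(q)E(q,p), \tag{11}$$
because the integrand is $-\frac{d}{dy}[Z(y)E(y,p)]$.

Let $p<b_1$ and multiply (11) by $\eta_i(p)$. The first term becomes the density of $p_i=p$ jointly with $i\in W$. The second becomes the density of $p_i=p$ jointly with $q\le X<p$. Obeying therefore has utility density $(p-s_i)Z(p)\eta_i(p)$.

A cut to $q\ge x$ sells only if $X\ge q$, so its utility density is at most $(q-s_i)Z(q)E(q,p)\eta_i(p)$. The logarithmic derivative of $(q-s_i)Z(q)E(q,p)$ in $q$ is $1/(q-s_i)-\lambda(q)+\eta_i(q)$, which is nonnegative by (10). A cut to $q<x$ yields at most the bound for $q=x$. So no cut is profitable.

**Price increases.** Suppose $i$ is assigned $p<b_1$ and posts $q>p$. By (1), it sells only if $i\in W$, $\mathcal D(q)=\mathcal D(p)$, and no seller outside $W$ posts below $q$. Assume the first two conditions. Then $X=p$, and $\mathcal D=|W|$ on $[p,q]$.

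Increasing both $p$ and $h$ by the same amount does not increase the left side of (2). Hence, for $y\in[p,q]$,
$$h(y)\le h(p)+y-p<y-s_i,$$
where the last step uses $w_i(p)>0$. By (10),
$$\sum_{j\notin W}\eta_j(y)=\sum_{j\in W}\big(\lambda(y)-\eta_j(y)\big)\ge\lambda(y)-\eta_i(y)=\frac1{y-s_i}.$$
Given $X$ and $W$, the third condition thus has probability at most
$$\exp\Big(-\int_p^q\frac{dy}{y-s_i}\Big)=\frac{p-s_i}{q-s_i}.$$
The increase yields at most $p-s_i$, which is what obeying yields.

**The top price.** Only the assignment $\max(b_1,s_i)$ remains. For $q\in[x,b_1]$, it occurs jointly with $X\ge q$ with probability $Z(q)E(q,b_1)$, by (11). By the monotonicity used for price cuts, any deviation to $q\le b_1$ yields at most $(b_1-s_i)Z(b_1)\le e^{-\Lambda(x)}$. Prices above $b_1$ yield nothing. The distribution is therefore an $e^{-\Lambda(x)}$-CE. $\square$
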